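# Exact $\ell_0$-Regularized Optimization for Most Penalties under Restricted Isometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton methods for minimizing $f(x)+\lambda\|x\|_0$ over $\mathbb R^n$ are known to reach stationary points quickly. We ask when they deliver a global minimizer if nothing is assumed about signal or noise. Suppose that, at sparse points, all $N\times N$ principal submatrices of the Hessian of $f$ are within $\delta$ of the identity. Suppose also that the problem has an $s$-sparse solution for a penalty $\lambda_0$, where $s\ge N\ge2$, and that $\varepsilon=s\delta/N$ is below an absolute constant. We prove that, for all $\lambda\ge4\lambda_0$ outside a set of logarithmic measure $O(\varepsilon)$, a Newton method with continuation finds the optimal support up to fewer than $N/2$ indices in logarithmically many steps. For $N=2$, which is a mutual coherence condition, it converges to the global minimizer, and does so quadratically if the Hessian is locally Lipschitz. For any $N$, a final search over $2^{O(N)}n^{O(N\delta^2)}$ supports gives an exact solution. The bound on the exceptional set is optimal up to a constant. Under the exponential time hypothesis, the factor $2^{O(N)}$ cannot be replaced by $2^{o(N)}$, even for least squares.

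**Keywords:** $\ell_0$-regularized optimization, $\tau$-stationary point, Newton method, global minimizer, restricted isometry

**Mathematical Subject Classification:** 90C26 · 90C60 · 65K05 · 94A12

## 1 Introduction

We consider the problem
$$
\min_{x\in\mathbb R^n}\ F_\lambda(x):=f(x)+\lambda\|x\|_0, \tag{1.1}
$$
where $f$ is twice continuously differentiable, $\lambda>0$, and $\|x\|_0$ is the number of nonzero entries of $x$. The main example, from compressed sensing and best subset selection, is
$$
f(x)=\tfrac12\|Ax-y\|^2,\qquad A\in\mathbb R^{m\times n}. \tag{1.2}
$$

Zhou, Pan and Xiu [ZPX] designed a Newton method for (1.1) and proved global and quadratic convergence to a $\tau$-stationary point. For an $L$-smooth and $\ell$-strongly convex $f$, their Theorem 2.1 shows that $\tau$-stationarity is necessary for global optimality if $\tau<1/L$ and sufficient if $\tau\ge1/\ell$. These ranges never meet, and their convergence theory lies in the first one. Their experiments nevertheless suggest that Newton steps with a decreasing penalty find globally optimal points. We prove a result of this kind, for arbitrary $y$ in (1.2), and determine its limits.

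### 1.1 Selective Literature Review

**(a) Stationary points and strong signals.** The stationarity conditions used here appear in [BD, BH]. Global guarantees for fast methods usually assume $y=Ax^*+\text{noise}$, with all nonzero entries of $x^*$ well above the noise. In that setting, Jiao, Jin and Lu [JJL] proved under coherence or restricted isometry conditions that the fit on the true support solves (1.1) for suitable $\lambda$, and that an active set method with continuation finds it. Related results are in [ZZ, HJLL, ZWZZW].

**(b) Arbitrary data.** Sparse least squares is NP-hard [Nat], and several stronger forms of hardness are known [FKT, GV, LMW]. For incoherent matrices, greedy methods approximate the optimal residual for every $y$ [GMS, Tro], but need not attain it. Mixed integer solvers [BKM] are exact, with exponential worst-case cost.

The closest optimality result is that of Carlsson, Gerosa and Olsson [CGO]. They obtain uniqueness among sparse stationary points when no entry of $x-\nabla f(x)$ lies in a band around the threshold, whose width is set by a restricted isometry constant. For general data this band is not empty. We allow it to contain many entries and control their number at every scale.

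Smoothed analysis [BV] avoids hard instances by perturbing many coefficients independently. Here the data stay fixed and only the scalar $\lambda$ varies.

### 1.2 Contributions

Our upper bounds use the hypotheses in the abstract, stated precisely in Assumption 2.1. They hold for all $\lambda\ge4\lambda_0$ outside one set $\Omega$, which depends on $f$ and satisfies
$$
\int_\Omega\frac{d\lambda}{\lambda}=O\Big(\frac{s\delta}{N}\Big).
$$

1. **Optimality.** Every $2s$-sparse $\tau$-stationary point with $\tau\ge e^{-\delta}$ has the optimal support up to fewer than $N/2$ indices. For $N=2$, a single stationarity condition is necessary and sufficient for a $2s$-sparse point to be globally optimal (Theorem 2.1).

2. **Convergence.** A Newton method reaches the same accuracy $\log_2(s/N)+O(1)$ steps after its continuation phase (Theorem 3.1). Consider least squares with unit columns and coherence $\mu$, where $\mu s$ is small. The method then finds the global minimizer for every $y$, outside a set of penalties of logarithmic measure $O(\mu s)$.

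3. **Exact solution.** For any $N$, a test and a search over at most $e^{4N}n^{64N\delta^2}$ supports finish the computation (Theorem 3.2). For a Gaussian matrix with $m\ge C\varepsilon^{-2}s(\ln n)^{3/2}$ rows, with high probability, this is $n^{O(1+s^2/(\varepsilon^2m))}$ supports for all $y$ (Corollary 3.1). Exhaustive search examines about $\binom ns$.

4. **Lower bounds.** The size of $\Omega$ is optimal up to a constant (Theorem 4.1). Under the exponential time hypothesis (ETH), so is the exponent $N$ (Theorem 4.2). Under randomized ETH, the exponent $s^2/m$ is essentially optimal for $s=m^\theta$, $1/2<\theta<1$, over matrices whose restricted isometry constants are as good as those of random matrices (Theorem 4.3).

The proof starts from the fact that the cardinality of a global minimizer is monotone in $\lambda$. By the Hardy–Littlewood maximal inequality, it changes slowly around most penalties, at all scales at once. Near-isometry makes nearby supports almost nested, so similar cardinalities force similar supports. Similar supports in turn give near-nestedness at half the scale, and the argument repeats.

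The quantity $s\delta/N$ and the exponent $s^2/m$ also occur in the different problem of certifying restricted isometry [KZ, DKWB].

### 1.3 Organization and Notation

Section 2 treats optimality, Section 3 the algorithms, and Section 4 the lower bounds.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\overline T$ for the complement of an index set, and $\triangle$ for symmetric difference. Subscripts select subvectors and submatrices. For a set of penalties, $|\Lambda|_{\log}:=\int_\Lambda d\lambda/\lambda$. The *threshold* of $\lambda$ is $t=\sqrt{2\lambda}$. We put
$$
z(x):=x-\nabla f(x),\qquad \|d\|_*:=\|d\|_1+\sqrt N\,\|d\|.
$$

## 2 Optimality

Fix $R:=10^5$ and $\varepsilon_0:=1/(2R^3)$. These constants are chosen for short proofs and are not meant for numerical use. The following assumption is in force throughout Sections 2 and 3.

**Assumption 2.1.** There are integers $s\ge N\ge2$ and numbers $\delta,\lambda_0>0$ such that:

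- (A1) $\|\nabla^2_{T,T}f(x)-I\|\le\delta$ whenever $|T|\le N$ and $\|x\|_0\le4s$;
- (A2) $F_{\lambda_0}$ has a global minimizer $x^\circ$ with $\|x^\circ\|_0\le s$;
- (A3) $\varepsilon:=s\delta/N\le\varepsilon_0$.

For (1.2), condition (A1) bounds the restricted isometry constant of order $N$ by $\delta$. If the columns have unit length and $N=2$, this constant is the mutual coherence. Condition (A2) only restricts attention to penalties whose solutions are sparse.

We call $x$ *sparse* if $\|x\|_0\le2s$. Note that $\delta\le\varepsilon$. Set
$$
K:=\frac{N}{R^3\delta}=\frac{s}{R^3\varepsilon}\ge2s,
\qquad\text{so that}\qquad N\le R^2Kw\quad\text{for all }w\ge R\delta. \tag{2.1}
$$

### 2.1 $\tau$-stationary point

By [ZPX, Lemma 2.1], a point $x$ with support $S$ is $\tau$-stationary for (1.1) exactly when $z=z(x)$ satisfies
$$
x_S=z_S,\qquad |z_i|\ge t\sqrt\tau\quad(i\in S),\qquad |z_i|\le t/\sqrt\tau\quad(i\notin S). \tag{2.2}
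$$
The reader may take this as the definition.

Call a symmetric matrix $E$ *admissible* if $\|E_{T,T}\|\le\delta$ whenever $|T|\le N$. For sparse $x$ and $x'$, integrating the Hessian along the segment between them gives
$$
z(x')-z(x)=-E(x'-x)\quad\text{with $E$ admissible}. \tag{2.3}
$$
The next estimate uses the sorting argument of [CRT].

**Lemma 2.1.** *If $E$ is admissible, then for every $d\in\mathbb R^n$,*
$$
\|(Ed)_T\|\le\frac{4\delta}{N}\sqrt{\max\{|T|,N\}}\ \|d\|_*\quad\text{for all }T, \tag{2.4}
$$
$$
\|(Ed)_T\|_*\le24\varepsilon\|d\|_*\quad\text{if }|T|\le4s. \tag{2.5}
$$

**Proof.** Let $h=\lfloor N/2\rfloor\ge N/3$. Sort the entries of $d$ by decreasing magnitude and cut them into consecutive blocks $B_1,B_2,\dots$ of size $h$, the last possibly shorter. Since $\|d_{B_{j+1}}\|\le\|d_{B_j}\|_1/\sqrt h$, we have
$$
\sum_j\|d_{B_j}\|\le\|d\|+\|d\|_1/\sqrt h\le\sqrt{3/N}\,\|d\|_*.
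$$
If $|T|\le h$, then $\|E_{T,B_j}\|\le\delta$ for each $j$, so $\|(Ed)_T\|\le\delta\sqrt{3/N}\|d\|_*$. A general $T$ splits into at most $4\max\{|T|,N\}/N$ such sets. Summing squares gives (2.4). For $|T|\le4s$, we get (2.5) from $\|(Ed)_T\|_*\le3\sqrt s\,\|(Ed)_T\|$. $\square$

Applying (2.5) to an eigenvector shows that $\|E_{T,T}\|\le24\varepsilon$ for $|T|\le4s$. Hence $f$ is strongly convex on every coordinate subspace of dimension at most $4s$.

**Lemma 2.2 (Necessity).** *For $\lambda>\lambda_0$, global minimizers of $F_\lambda$ exist and have at most $s$ nonzero entries. A global minimizer for a larger penalty has no more nonzero entries than one for a smaller penalty. Each of these minimizers, and also $x^\circ$, is $e^{-\delta}$-stationary for its own penalty.*

**Proof.** If $\|x\|_0>s$, then
$$
F_\lambda(x)=F_{\lambda_0}(x)+(\lambda-\lambda_0)\|x\|_0>F_\lambda(x^\circ).
$$
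On the remaining vectors, the minimum is attained by strong convexity on each coordinate subspace. If $x$ and $x'$ are optimal for $\lambda$ and $\lambda'$, adding the two optimality inequalities gives $(\lambda-\lambda')(\|x\|_0-\|x'\|_0)\le0$.

Let $x$ be a global minimizer with support $S$, where $|S|\le s$. Then $\nabla_Sf(x)=0$. By (A1), deleting $i\in S$ raises $f$ by at most $(1+\delta)x_i^2/2$, and this must be at least $\lambda$. Inserting $i\notin S$ can lower $f$ by at least $|\nabla_if(x)|^2/(2+2\delta)$, and this must be at most $\lambda$. Thus (2.2) holds with $\tau=1/(1+\delta)\ge e^{-\delta}$. $\square$

For least squares with unit columns, the same argument shows that global minimizers are $1$-stationary.

### 2.2 Stationary Equation

For an index set $T$, the stationary equation of [ZPX] is $\nabla_Tf(x)=0$, $x_{\overline T}=0$. Let $x$ be sparse and $|T|\le2s$. The *Newton step from $x$ on $T$* is the point $\tilde x$ defined by
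$$
\tilde x_{\overline T}=0,\qquad \nabla_Tf(x)+\big(\nabla^2f(x)(\tilde x-x)\big)_T=0. \tag{2.6}
$$
It exists and is unique, because $\nabla^2_{T,T}f(x)$ is positive definite.

**Lemma 2.3.** *Let $x,T,\tilde x$ be as above. Let $\bar x$ be sparse with support $\bar S$ and $\nabla_{\bar S}f(\bar x)=0$. Suppose that $|z_i(x)|\le2a$ for $i\notin T$ and $|z_i(\bar x)|\le2a$ for $i\notin\bar S$. Put $j=|T\triangle\bar S|$. Then*
$$
\|\tilde x-\bar x\|_*\le3a\big(j+\sqrt{Nj}\big)+72\varepsilon\|x-\bar x\|_*. \tag{2.7}
$$
*If, in addition, $T=\operatorname{supp}(x)$ and $\nabla_Tf(x)=0$, then*
$$
\|x-\bar x\|_*\le4a\big(j+\sqrt{Nj}\big). \tag{2.8}
$$

**Proof.** Write $z=z(x)$, $\bar z=z(\bar x)$ and $E'=\nabla^2f(x)-I$. Equation (2.6) says that $\tilde x_T=z_T-(E'(\tilde x-x))_T$. Checking $T\cap\bar S$, $T\setminus\bar S$ and $\bar S\setminus T$ separately gives
$$
|\tilde x_i-\bar x_i|\le2a\,\mathbf 1_{\{i\in T\triangle\bar S\}}+|z_i-\bar z_i|+|(E'(\tilde x-x))_i|,\qquad i\in T\cup\bar S.
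$$
The other entries of $\tilde x-\bar x$ vanish. Put $q=\|x-\bar x\|_*$ and $\tilde q=\|\tilde x-\bar x\|_*$. By (2.3) and (2.5),
$$
\tilde q\le2a\big(j+\sqrt{Nj}\big)+24\varepsilon q+24\varepsilon(q+\tilde q),
$$
which implies (2.7). Under the additional hypothesis $\tilde x=x$, and (2.8) follows. $\square$

We will use these bounds through the following two facts.

**Lemma 2.4.** *Let $w\ge R\delta$.*

1) *If $j\le25Kw$, then $j+\sqrt{Nj}\le6RKw$.*
2) *If $x,x'$ are sparse and $\|x-x'\|_*\le1000RKw$, then at most $Kw$ indices satisfy $|z_i(x)-z_i(x')|\ge w/8$.*

**Proof.** Part 1) follows from (2.1). For 2), let $T$ be the set of these indices. By (2.3), (2.4) and $\delta K/N=R^{-3}$,
$$
|T|\,\frac{w^2}{64}\le16\max\{|T|,N\}\,\frac{10^6w^2}{R^4}.
$$
Hence $|T|\le\max\{|T|,N\}/R^2$, which forces $|T|\le N/R^2\le Kw$. $\square$

### 2.3 Global optimality conditions

For each $t>\sqrt{2\lambda_0}$, choose a global minimizer $\hat x(t)$ for the penalty $t^2/2$, and put $p(t)=\|\hat x(t)\|_0$. By Lemma 2.2, $p$ is nonincreasing with values in $\{0,\dots,s\}$.

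**Definition 2.1.** A penalty $\lambda=t^2/2\ge4\lambda_0$ is *regular* if
$$
p(te^{-w})-p(te^{w})\le Kw\qquad\text{for all }0<w\le1/2.
$$

**Lemma 2.5.** *The penalties $\lambda\ge4\lambda_0$ that are not regular lie in a union $\Omega$ of at most $s$ intervals with $|\Omega|_{\log}\le20R^3\varepsilon$.*

**Proof.** The function $u\mapsto p(e^u)$ has at most $s$ jump points, counted with multiplicity. If $\lambda$ is not regular, some interval $[\ln t-w,\ln t+w]$ with $w\le1/2$ contains more than $Kw$ of them. By Vitali's covering lemma, these intervals have a disjoint subfamily whose fivefold dilates cover them all. The subfamily has at most $s$ members, and their radii sum to at most $s/K$. The dilates have total length at most $10s/K$ in $\ln t$, that is, at most $20s/K=20R^3\varepsilon$ in $\ln\lambda$. $\square$

Replacing $f(x)$ by $f(tx)/t^2$ preserves (A1) and divides all thresholds by $t$. We may therefore take $t=1$ when studying one penalty. With this normalization, call $T$ a *$w$-threshold set of $x$* if
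$$
|z_i(x)|\ge e^{-w}\quad(i\in T),\qquad |z_i(x)|\le e^{w}\quad(i\notin T).
$$
Let $\mathcal X(w)$ be the set of sparse $e^{-2w}$-stationary points. By (2.2), the support of any $x\in\mathcal X(w)$ is a $w$-threshold set of $x$.

The next lemma is the core of the paper.

**Lemma 2.6.** *Let $\lambda$ be regular, normalized so that $t=1$, and let $\hat x$ be any global minimizer, with support $\hat S$.*

1) *For every $w\ge R\delta$, the supports of any two points of $\mathcal X(w)$ differ in at most $10Kw$ indices.*
2) *Let $R\delta\le w\le1/4$, and let $x$ be sparse with $\|x-\hat x\|_*\le100RKw$. Then every $w$-threshold set $T$ of $x$ satisfies $|T\triangle\hat S|\le10Kw$. Moreover, at most $10Kw$ indices satisfy $e^{-w}\le|z_i(x)|\le e^w$.*

**Proof.** For $R\delta\le w\le1/4$, let $x^\pm=\hat x(e^{\pm3w/2})$, with supports $S^\pm$. By Lemma 2.2 and $\delta\le w/2$, both points belong to $\mathcal X(2w)$, and
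$$
|z_i(x^+)|\ge e^{5w/4}\quad(i\in S^+),\qquad |z_i(x^-)|\le e^{-5w/4}\quad(i\notin S^-).
$$

We first show that, for every sparse $x$ and every $w$-threshold set $T$ of $x$,
$$
\max_\pm\|x-x^\pm\|_*\le1000RKw\quad\Longrightarrow\quad|T\triangle S^+|\le5Kw. \tag{2.9}
$$
If $i\in S^+\setminus T$, then $|z_i(x^+)|-|z_i(x)|\ge e^{5w/4}-e^w\ge w/8$. If $i\in T\setminus S^-$, then $|z_i(x)|-|z_i(x^-)|\ge e^{-w}-e^{-5w/4}\ge w/8$. Lemma 2.4 2) therefore gives
$$
|S^+\setminus T|\le Kw,\qquad |T\setminus S^-|\le Kw.
$$
Regularity gives $|S^-|-|S^+|\le2Kw$. Consequently,
$$
|T\triangle S^+|=|T|-|S^+|+2|S^+\setminus T|\le|S^-|+Kw-|S^+|+2Kw\le5Kw.
$$
This proves (2.9).

1) For $w>1/4$ the claim is trivial, since $10Kw\ge4s$. It suffices to deduce the claim for $w\in[R\delta,1/4]$ from the claim for $2w$.

Let $x\in\mathcal X(w)$. The points $x,x^+,x^-$ all lie in $\mathcal X(2w)$, so their supports differ pairwise in at most $20Kw$ indices. As $e^{2w}<2$, we may apply (2.8) with $a=1$. Together with Lemma 2.4 1), it yields
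$$
\|x-x^\pm\|_*\le24RKw. \tag{2.10}
$$
By (2.9), the support of $x$ differs from $S^+$ in at most $5Kw$ indices. The triangle inequality gives the claim for $w$.

2) Since $\hat x\in\mathcal X(w)$, it satisfies (2.10), and $|\hat S\triangle S^+|\le5Kw$. It follows that $\|x-x^\pm\|_*\le124RKw$. Now (2.9) gives $|T\triangle S^+|\le5Kw$, hence $|T\triangle\hat S|\le10Kw$.

For the last assertion, apply (2.9) to the two $w$-threshold sets $\{i:|z_i(x)|\ge e^{-w}\}$ and $\{i:|z_i(x)|>e^w\}$. They differ in at most $10Kw$ indices. $\square$

**Theorem 2.1 (Sufficiency for most penalties).** *Under Assumption 2.1, there is a union $\Omega$ of at most $s$ intervals, with $|\Omega|_{\log}\le20R^3s\delta/N$, such that the following hold for every $\lambda\ge4\lambda_0$ outside $\Omega$.*

1) *If $\hat x$ is a global minimizer and $x$ is $\tau$-stationary with $\|x\|_0\le2s$, then*
$$
|\operatorname{supp}(x)\triangle\operatorname{supp}(\hat x)|<\frac N2\max\Big\{1,\frac{\ln(1/\tau)}{\delta}\Big\}.
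$$
2) *If $N=2$, the global minimizer is unique, and it is the only $e^{-\delta}$-stationary point with at most $2s$ nonzero entries.*

**Proof.** Take $\Omega$ from Lemma 2.5 and normalize $t=1$. Both $x$ and $\hat x$ belong to $\mathcal X(w)$ for $w=\max\{R\delta,\frac12\ln(1/\tau)\}$. Since
$$
10Kw\le\frac{10N}{R^2}\max\Big\{1,\frac{\ln(1/\tau)}\delta\Big\},
$$
part 1) follows from Lemma 2.6. If $N=2$ and $\tau=e^{-\delta}$, the two supports coincide, and (2.8) gives $x=\hat x$. By Lemma 2.2, this also applies when $x$ is another global minimizer. $\square$

## 3 Newton Method

### 3.1 Algorithm Design

We use the Newton step of [ZPX] with $\tau=1$ and unit step length. There is no line search, and the threshold is halved until it reaches its target. For least squares this is essentially the method of [JJL] with one inner iteration. Only the analysis is new.

> **Algorithm 1 (Newton method with continuation).** Set $t=\sqrt{2\lambda}$ and $x^0=0$. For $k=0,1,\dots$:
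>
> **Step 1.** Put $t_k=\max\{t,\,2^{-k}\|\nabla f(0)\|_\infty\}$ and $T_k=\{i:|z_i(x^k)|\ge t_k\}$.
>
> **Step 2.** Let $x^{k+1}$ be the Newton step (2.6) from $x^k$ on $T_k$.

Let $k_0$ be the first index with $t_k=t$, and put
$$
k_1:=k_0+\lceil\log_2(Rs/N)\rceil.
$$
Note that $k_0\le1+\log_2\max\{1,\|\nabla f(0)\|_\infty/t\}$.

**Lemma 3.1 (Sparsity of the iterates).** *For every $\lambda\ge4\lambda_0$, Algorithm 1 is well defined and $|T_k|\le2s$ for all $k$. For $k\ge k_0$, every global minimizer $\hat x$ satisfies $\|x^k-\hat x\|_*\le42st$.*

**Proof.** Let $S^\circ=\operatorname{supp}(x^\circ)$. We show by induction that $x^k$ is sparse and
$$
\|x^k-x^\circ\|_*\le26st_k. \tag{3.1}
$$
On $S^\circ$ we have $x^\circ=z(x^\circ)=z(0)-Ex^\circ$ with $E$ admissible. Thus $\|x^\circ\|_*\le2st_0+24\varepsilon\|x^\circ\|_*$, which gives (3.1) for $k=0$.

Assume the claim for $k$. Since $\lambda\ge4\lambda_0$, Lemma 2.2 gives $|z_i(x^\circ)|\le3t_k/4$ outside $S^\circ$. On $J=T_k\setminus S^\circ$, the entries of $z(x^k)$ and $z(x^\circ)$ therefore differ by at least $t_k/4$. By (2.4) and (3.1),
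$$
|J|\le(416\varepsilon)^2\max\{|J|,N\}.
$$
Hence $|J|\le N\le s$, so $|T_k|\le2s$ and $|T_k\triangle S^\circ|\le2s$. Now (2.7), with $a=t_k$, gives
$$
\|x^{k+1}-x^\circ\|_*\le12st_k+72\varepsilon\cdot26st_k\le13st_k\le26st_{k+1}.
$$
This completes the induction. Finally, (2.8) gives $\|\hat x-x^\circ\|_*\le16st$. $\square$

### 3.2 Global and quadratic convergence

**Theorem 3.1.** *Let Assumption 2.1 hold, let $\lambda\ge4\lambda_0$ lie outside $\Omega$, and let $\hat x$ be a global minimizer with support $\hat S$.*

1) *For all $k\ge k_1$, we have $|T_k\triangle\hat S|<N/2$ and $\|x^k-\hat x\|_*\le100Nt/R$.*
2) *If $N=2$, then $T_k=\hat S$ for all $k\ge k_1$, and $x^k\to\hat x$. The convergence is quadratic if $\nabla^2f$ is Lipschitz near $\hat x$. For least squares, $x^{k_1+1}=\hat x$.*

**Proof.** 1) Normalize $t=1$. For $k\ge k_0$ put
$$
w_k=\max\{R\delta,\ 2^{k_0-k}R^2\varepsilon\}\le1/4.
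$$
We claim that $\|x^k-\hat x\|_*\le100RKw_k$. For $k=k_0$ this follows from Lemma 3.1, because $RKw_{k_0}\ge s$.

Suppose it holds for $k$. The set $T_k$ is a $w_k$-threshold set of $x^k$, so Lemma 2.6 2) gives $|T_k\triangle\hat S|\le10Kw_k$. By (2.7) and Lemma 2.4 1),
$$
\|x^{k+1}-\hat x\|_*\le(18+7200\varepsilon)RKw_k\le50RKw_k\le100RKw_{k+1}.
$$
This proves the claim. For $k\ge k_1$ we have $w_k=R\delta$ and $Kw_k=N/R^2$, and both assertions follow.

2) By 1), $T_k=\hat S$ for $k\ge k_1$. Then (2.7) gives $\|x^{k+1}-\hat x\|_*\le72\varepsilon\|x^k-\hat x\|_*$, so $x^k\to\hat x$. For $k>k_1$ the iterates are supported in $\hat S$, and the algorithm is the classical Newton method for the strongly convex restriction of $f$ to that subspace. Its rate is quadratic when the Hessian is locally Lipschitz. If $f$ is quadratic, one step (2.6) solves the stationary equation on $\hat S$. $\square$

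### 3.3 Exact solution

For general $N$, a few indices remain to be corrected. The next algorithm searches for them among the entries close to the threshold. It first applies a test, so the user need not know whether $\lambda$ lies in $\Omega$.

> **Algorithm 2 (Exact solution).** The inputs include $s$, $N$ and $\delta$.
>
> **Step 1.** Run Algorithm 1. Put $x=x^{k_1}$, $\tilde x=x^{k_1+1}$, $T=T_{k_1}$ and $h_i=\big||z_i(x)|/t-1\big|$.
>
> **Step 2.** Report "exceptional" and stop unless
> $$
> \|\tilde x-x\|_*\le\frac{200Nt}{R}\quad\text{and}\quad|\{i:h_i\le w/2\}|\le10Kw\ \text{ for all }w\in[R\delta,\tfrac14]. \tag{3.2}
> $$
>
> **Step 3.** List the family $\mathcal D=\{D:\ |D|<N/2,\ \sum_{i\in D}h_i^2\le N\delta^2\}$. For each $D\in\mathcal D$, minimize $f$ over the vectors supported in $T\triangle D$. Return the result with the least value of $F_\lambda$.

Condition (3.2) is checked by sorting the $h_i$. The family $\mathcal D$ is closed under taking subsets, so it can be listed with polynomial work per member. Each subproblem is strongly convex, and for least squares it is a linear system.

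**Theorem 3.2.** *Let Assumption 2.1 hold and let $\lambda\ge4\lambda_0$.*

1) *Algorithm 2 reports "exceptional" only if $\lambda\in\Omega$.*
2) *Whenever it does not report this, it returns a global minimizer of (1.1), and*
$$
|\mathcal D|\le e^{4N}n^{64N\delta^2}.
$$

**Proof.** Normalize $t=1$, and let $\hat x$ be a global minimizer with support $\hat S$.

1) Let $\lambda\notin\Omega$. By Theorem 3.1, both $x$ and $\tilde x$ are within $100N/R$ of $\hat x$ in the norm $\|\cdot\|_*$. This gives the first condition in (3.2). By (2.1), Lemma 2.6 2) applies to $x$ for every $w\in[R\delta,1/4]$. It gives the second condition, since $[1-w/2,1+w/2]\subset[e^{-w},e^w]$.

2) We now assume (3.2) but not regularity. Put $D=T\triangle\hat S$ and $q=\|x-\hat x\|_*$. By Lemma 2.2 and the definition of $T$,
$$
h_i\le|z_i(x)-z_i(\hat x)|+\delta\qquad(i\in D). \tag{3.3}
$$
Let $w=\max\{R\delta,\ q/(1000RK)\}$. Lemma 3.1 gives $q\le42s$, so $w\le1/4$. By (3.3), each $i\in D$ satisfies $h_i\le w/2$ or $|z_i(x)-z_i(\hat x)|\ge w/8$. Thus (3.2) and Lemma 2.4 2) give $|D|\le11Kw$.

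Using (3.2), (2.1), (2.7) and Lemma 2.4 1), we obtain
$$
q\le\|x-\tilde x\|_*+\|\tilde x-\hat x\|_*\le200RKw+18RKw+72\varepsilon q.
$$
Hence $q\le300RKw$, and the definition of $w$ forces $w=R\delta$. Therefore $|D|\le11N/R^2<N/2$ and $q\le300N/R$. By (3.3) and (2.4),
$$
\|h_D\|\le\frac{1200}{R}\,\delta\sqrt N+\delta\sqrt{N/2}\le\delta\sqrt N.
$$
So $D\in\mathcal D$. Step 3 examines $T\triangle D=\hat S$ and returns a global minimizer.

It remains to count. For any $\theta\ge1$,
$$
|\mathcal D|\le e^{\theta N}\prod_{i=1}^n\big(1+e^{-\theta h_i^2/\delta^2}\big)\le\exp\Big(\theta N+\sum_{i=1}^ne^{-\theta h_i^2/\delta^2}\Big).
$$
For $0<u\le1/8$, condition (3.2) implies
$$
|\{i:h_i\le u\}|\le10K\max\{R\delta,2u\}\le N\max\{1,u/\delta\}.
$$
The indices with $h_i\le1/8$ therefore contribute at most $N\sum_{j\ge1}je^{-(j-1)^2}\le2N$ to the sum. With $\theta=1+64\delta^2\ln n$, the other indices contribute at most $1$ in total. The stated bound follows. $\square$

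**Remark 3.1.** In the *interval problem*, one is given an interval $\Lambda\subset[4\lambda_0,\infty)$ and must return some $\lambda\in\Lambda$ together with a global minimizer of $F_\lambda$. Suppose that $40R^3\varepsilon\le|\Lambda|_{\log}<\infty$. Take $2s+1$ points of $\Lambda$ with spacing $|\Lambda|_{\log}/(2s+1)$ in $\ln\lambda$. By Lemma 2.5, at most $(2s+1)/2+s$ of them lie in $\Omega$. So $2s+1$ runs of Algorithm 2 solve the interval problem. In particular, every $\lambda\ge4\lambda_0$ is within a factor $1+O(\varepsilon)$ of a penalty that we solve exactly.

**Corollary 3.1 (Gaussian matrices).** *There is an absolute constant $C$ with the following property. Let $2\le s\le n$, $n\ge3$, $0<\varepsilon\le\varepsilon_0$ and $m\ge C\varepsilon^{-2}s(\ln n)^{3/2}$. Let $A$ have independent $\mathcal N(0,1/m)$ entries. With probability at least $1-1/n$, the following holds for all $y$ and $\lambda_0$ for which (1.2) satisfies (A2). For all $\lambda\ge4\lambda_0$ outside a set of logarithmic measure $O(\varepsilon)$, Algorithm 2 computes a global minimizer in*
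$$
(k_0+1)\,m\,n^{O(1+s^2/(\varepsilon^2m))}
$$
*arithmetic operations.*

**Proof.** There is an absolute constant $C_1$ such that, for $\delta<1$, condition (A1) holds with probability at least $1-1/n$ whenever $m\ge C_1\delta^{-2}N\ln n$ [FR, Chapter 9]. This inequality is satisfied by
$$
N=\max\Big\{2,\Big\lceil\frac{C_1s^2\ln n}{\varepsilon^2m}\Big\rceil\Big\},\qquad\delta=\frac{\varepsilon N}{s}.
$$
With $C=2C_1$ we have $N\le s$. If $N=2$, then $\mathcal D=\{\emptyset\}$. Otherwise $N\le2C_1s^2\ln n/(\varepsilon^2m)$ and $\delta\le\varepsilon/\sqrt{\ln n}$, so Theorem 3.2 gives $|\mathcal D|\le e^{5N}$. $\square$

## 4 Lower Bounds

All examples in this section are least squares problems with unit columns. We specify them by $G=A^\top A$ and $c=A^\top y$, which determine the minimizers and are all that our algorithms use. Any positive definite $G$ and any $c$ arise in this way for every $m\ge n$. In complexity statements, $(G,c)$ is given as rational input.

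In each example $n\le s$, so (A2) holds for every $\lambda_0$. We take $\lambda_0=1/8$. The matrix $G$ is block diagonal, and $c$ equals $c_j\mathbf 1$ on block $j$. Thus (1.1) separates over the blocks. After rescaling, block $j$ at threshold $t$ is the same block with linear term $\mathbf 1$ at threshold $t/c_j$.

### 4.1 The exceptional set

**Theorem 4.1.** *Let $s\ge N\ge2$ and $0<\delta\le1/2$. There is an instance with $n\le s$ and $\|G-I\|\le\delta$, and an interval $\Lambda\subset[1/2,\infty)$ with $|\Lambda|_{\log}\ge s\delta/N$, with the following property. For every $\lambda\in\Lambda$ and every global minimizer $\hat x$, the support of some $1$-stationary point differs from that of $\hat x$ in at least $N/2$ indices.*

**Proof.** Use $b=\lfloor s/N\rfloor$ blocks of size $N$, each equal to $I-\frac{\delta}{N-1}(\mathbf 1\mathbf 1^\top-I)$. Index them by $j=0,\dots,b-1$, and put $c_j=(1-\delta)^{-j}$ for $0\le j\le b$.

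For $t\in[c_j,c_{j+1}]$, both $0$ and $c_{j+1}\mathbf 1$ are $1$-stationary for block $j$. Substituting either of them into $\hat x$ gives a $1$-stationary point. The two resulting supports differ in $N$ indices, so one of them differs from that of $\hat x$ in at least $N/2$.

The thresholds $t\in[1,c_b]$ give $|\Lambda|_{\log}=2b\ln\frac1{1-\delta}\ge s\delta/N$. $\square$

### 4.2 The running time

We use two known facts about the maximum independent set problem on graphs with $v$ vertices and degree at most three. It is NP-hard [GJS], and under ETH it has no $2^{o(v)}$-time algorithm [IPZ, JS].

**Theorem 4.2.** *Consider least squares instances satisfying Assumption 2.1.*

1) *Solving (1.1) at a prescribed penalty $\lambda\ge4\lambda_0$ is NP-hard, even when $N=2$.*
2) *Assume ETH. Fix a rational $\varepsilon\in(0,\varepsilon_0]$ and integers $a\ge1$ and $r\ge2$. No algorithm solves the interval problem in time $2^{o(N)}n^{O(1)}$ on all instances with $n=s=N^r$, $\delta=\varepsilon N/s$ and $|\Lambda|_{\log}\ge a\varepsilon$.*

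For $a\ge40R^3$, Remark 3.1 solves the instances in 2) with $2^{O(N)}$ linear systems after continuation. The exponent is therefore tight.

**Proof.** Let $W$ be the adjacency matrix of a graph with $v$ vertices and degree at most three. For $\delta\le1/4$, put $\gamma=\delta/3$ and use $b$ blocks $I+\gamma W$. Then $\|G-I\|\le\delta$.

Consider one block, with linear term $\mathbf 1$ and threshold $t\in(1/(1+\gamma),1)$. A global minimizer $x$ is $1$-stationary. On its support,
$$
x_i=1-\gamma(Wx)_i,\qquad|x_i|\ge t.
$$
The first relation gives $\|x\|_\infty\le4/3$, and then $x_i>0$. So $x_i\ge t$ on the support. If $i$ had a neighbor in the support, we would get $x_i\le1-\gamma t<t$. Hence the support $S$ is independent, $x_S=\mathbf 1$, and the objective is a constant minus $|S|(1-t^2)/2$. Every independent set attains the corresponding value, so $S$ is a maximum independent set.

Put $c_j=(1+\gamma/2)^j$, and index the blocks by $j=1,\dots,b$. For $t\in[c_{j-1},c_j)$, block $j$ of any global minimizer displays a maximum independent set. The thresholds $t\in[1,c_b)$ correspond to an interval $\Lambda$ with
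$$
|\Lambda|_{\log}=2b\ln(1+\delta/6)\ge b\delta/4.
$$

For 1), take $b=1$, $s=v$, $N=2$, $\delta=\varepsilon_0/v$ and $t=1$. For 2), take $N=4av$, $s=N^r$, $b=s/v$ and $\delta=\varepsilon N/s$. Then $b\delta/4=a\varepsilon$, and the supposed algorithm would find a maximum independent set in time $2^{o(v)}$. $\square$

### 4.3 Matrices with the isometry constants of random matrices

The preceding matrices concentrate their correlations on few pairs of columns. We now spread the correlations out, so that
$$
\|G_{T,T}-I\|\le\sqrt{|T|/m}\qquad\text{for every }T. \tag{4.1}
$$
The tool is a random embedding of $\ell_2$ into $\ell_1$. Such embeddings were used in hardness reductions by Regev and Rosen [RR].

We need the following standard consequence of the sparsification lemma [IPZ], the quasilinear PCP theorem [Din] and the reductions of [PY]. Under randomized ETH there are constants $\Delta$ and $\eta\in(0,1)$ such that, for every $\xi>0$, no randomized algorithm running in time $2^{v^{1-\xi}}$ finds a cut within a factor $1-\eta$ of the maximum in all $v$-vertex graphs of degree at most $\Delta$.

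**Theorem 4.3.** *Assume randomized ETH, and fix $\theta\in(1/2,1)$ and $\xi\in(0,1)$. No randomized algorithm running in time $\exp((s^2/m)^{1-\xi})$ solves the interval problem for $\Lambda=[1/2,2]$ on all least squares instances with unit columns that satisfy (4.1) and $n\le s=\lfloor m^\theta\rfloor$.*

On this class, Remark 3.1 applies with a small constant $\varepsilon$ and $N=\lceil s^2/(\varepsilon^2m)\rceil$. It uses $\exp(O(s^2/m))$ linear systems after continuation.

**Proof.** Take a graph with $v$ vertices, degree at most $\Delta$ and no isolated vertex. Its maximum cut has size $\kappa^*\ge v/4$. Let $M$ be its signed edge–vertex incidence matrix, so $\|M\|^2\le2\Delta$. For a vertex set $Z$ with cut size $\kappa(Z)$, the vector $M\mathbf 1_Z$ has exactly $\kappa(Z)$ nonzero entries, each equal to $\pm1$. Constants below may depend on $\Delta$ and $\eta$.

*The embedding.* Let $U$ have $r=C_0v$ rows of independent random signs, and put $B=UM$. If the integer $C_0$ is large enough, then with probability $1-o(1)$, for all row sets $Y$ and vertex sets $Z$,
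$$
\|B_{Y,Z}\|\le C\sqrt{(|Y|+|Z|)\ln v}, \tag{4.2}
$$
$$
\Big|\sum_{i=1}^r\max\{(B\mathbf 1_Z)_i,0\}-r\sqrt{\frac{\kappa(Z)}{2\pi}}\Big|\le\frac{\eta}{100}\,r\sqrt v. \tag{4.3}
$$

For (4.2), note that for unit vectors $u,u'$, the number $u^\top UMu'$ is a sum of random signs whose squared coefficients total at most $2\Delta$. There are at most $(r+v)^k$ pairs $(Y,Z)$ of total size $k$. For each, the norm is at most twice the maximum over $9^k$ pairs of points from $1/4$-nets. Hoeffding's inequality and a union bound give (4.2).

For (4.3), the entries $(B\mathbf 1_Z)_i$ are independent sums of $\kappa(Z)$ signs. Their positive parts have mean $\sqrt{\kappa(Z)/(2\pi)}+O(1)$ and are sub-Gaussian with variance proxy $O(v)$. For large $v$, the probability of failure for one $Z$ is thus at most $2e^{-c'r}$, where $c'>0$ does not depend on $C_0$. A union bound over the $2^v$ sets gives (4.3).

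*One block.* Choose
$$
m=\big\lceil(v\ln^2v)^{1/(2\theta-1)}\big\rceil,\qquad
\gamma=\frac1{\lceil C\sqrt{m\ln v}\,\rceil},\qquad
E=-\gamma\begin{pmatrix}0&B^\top\\B&0\end{pmatrix}.
$$
By (4.2), the block $I+E$ satisfies (4.1). In particular, $\|E\|^2=O(v/m)=o(1)$.

Give this block the linear term $\mathbf 1$. A support $S$ consists of a vertex set $Z$ and a row set $Y$. Up to an additive constant, its cost is
$$
-\tfrac12\mathbf 1^\top(I+E_{S,S})^{-1}\mathbf 1+\tfrac12t^2|S|
=-\gamma\,\mathbf 1_Y^\top B\mathbf 1_Z+\tfrac12(t^2-1)|S|+O(v^2/m).
$$
Fix a rational $\omega$ between $\eta\gamma\sqrt v/1200$ and $\eta\gamma\sqrt v/600$, and suppose that $|t-1|\le\omega$. The middle term is at most $3\omega r\le\eta\gamma r\sqrt v/200$ in absolute value. The last term is $o(\gamma r\sqrt v)$, because $v\ln v=o(m)$. Every cost is therefore within $\eta\gamma r\sqrt v/100$ of $-\gamma\mathbf 1_Y^\top B\mathbf 1_Z$.

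The maximum of $\mathbf 1_Y^\top B\mathbf 1_Z$ over $Y$ is the sum in (4.3). Hence the vertex set $Z$ of an optimal support satisfies
$$
\sqrt{\kappa(Z)}\ge\sqrt{\kappa^*}-\frac{4\eta}{100}\sqrt{2\pi v}\ge(1-\eta/2)\sqrt{\kappa^*}.
$$
It follows that $\kappa(Z)\ge(1-\eta)\kappa^*$.

*All penalties.* Use copies of this block with $c_j=1+j\omega$ for $0\le j\le\lceil1/\omega\rceil$. The full matrix still satisfies (4.1). For each $t\in[1,2]$, some $j$ has $|t/c_j-1|\le\omega$. So a global minimizer for any $\lambda\in[1/2,2]$ displays a cut of size at least $(1-\eta)\kappa^*$.

The dimension is $n=O(v/\omega)=O(\sqrt{mv\ln v})$, which is at most $s=\lfloor m^\theta\rfloor$ for large $v$. Also $s^2/m\le2v\ln^2v$. The supposed algorithm, repeated a constant number of times, would therefore find such a cut in time $2^{v^{1-\xi/2}}$. This is a contradiction. $\square$

Theorem 4.3 concerns constructed matrices satisfying (4.1). It does not assert hardness for a Gaussian matrix.

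## 5 Conclusion

Under Assumption 2.1, the ratio $s\delta/N$ controls how often stationarity is far from global optimality, with no model for the data. Outside a set of penalties of that order, the Newton method misplaces fewer than $N/2$ indices, and a search over $2^{O(N)}n^{O(N\delta^2)}$ supports corrects them. When $N=2$, no search is needed. The size of the exceptional set is optimal up to a constant, and under ETH so is the exponent $N$. The present proofs require a Hessian close to the identity and have very large constants. Obtaining practical constants and treating losses such as the logistic loss remain open.
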